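\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathbf{I}}
\renewcommand{\j}{\hat{\jmath}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Hr}{\mathscr{H}}
\newcommand{\dbar}{\bar\partial}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand\d{\mathop{}\!\mathrm{d}}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Delay and Order Bounds for Models of the Multiconductor Telegrapher's Equation}
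\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transient simulators represent a transmission line by a few pure delays and stable rational filters. We study how many of each are needed. The line is uniform, has $n$ conductors besides the reference, and has parameters that are constant or of relaxation type, as with skin effect. Let $\kappa$ bound the range of its normalised parameters and of the frequency band. We prove that it has a strictly passive model, with error at most $\epsilon$ on the band, that uses at most $n(n+1)/2$ delays and $O(n^3\log^2(n\kappa/\epsilon))$ stable poles. No diagonalizability is assumed. For this form of model, the exponent of the logarithm is optimal, and so is the number of delays: with fewer delays, and with the out-of-band gain constrained, some lines require a number of poles that grows as a power of $\kappa$. In this worst-case sense, the customary single delay per mode is insufficient, even for three-phase lines with constant parameters.
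\end{abstract}

\section{Introduction}

The transfer matrices of a multiconductor transmission line are irrational, so they must be approximated before they can be simulated by recursive filters. The standard approach is the method of characteristics. It replaces the characteristic admittance by a stable rational matrix, and the propagation matrix by a sum of delayed stable rational matrices. Marti's model~\cite{marti}, the universal line model~\cite{ulm} and related interconnect macromodels~\cite{topline} are built on this idea, and extract at most one delay per propagation mode. They are found by fitting and usually work well. However, the fit sometimes fails~\cite{trace}, its accuracy depends on the choice of delays~\cite{delay}, and the result need not be passive~\cite{passivity}. This raises a basic question: does every line have a small, accurate and passive model of this form, however long the line and however wide the band?

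This paper answers the question for uniform lines with constant or relaxation-type parameters. A number $\kappa$ bounds the dynamic range of the parameters, the length and the band (Assumption~\ref{ass:line}). Theorem~\ref{thm:upper} gives a strictly passive model with in-band error $\epsilon$, at most $n(n+1)/2$ delays, and $O(n^3\log^2(n\kappa/\epsilon))$ poles. The poles depend only on $n$, $\kappa$ and $\epsilon$. Theorem~\ref{thm:lower} shows that $n(n+1)/2$ is a \emph{sharp threshold}. For models whose out-of-band gain is constrained, one delay fewer raises the worst-case number of poles from polylogarithmic in $\kappa$ to at least a power of $\kappa$. For constant parameters, the same jump is shown to occur with fewer than $\lfloor (n+1)^2/4\rfloor$ delays. The additional delays are needed for precursors, which arise when a strongly damped fast wave is coupled to a weakly damped slow one.

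The starting point is the work of Selvaratnam, Moreschini, Das, Parisini and Sandberg~\cite{source}. Motivated by fault localisation, they use square roots of products of accretive matrices to express and bound the transfer matrices on a half-plane without diagonalizing them, and relate those bounds to propagation delay. They do not consider approximation. We extend their construction to a slit plane. Avoiding diagonalization is essential here, because individual modes can branch in the right half-plane.

Among earlier approximation results, the DEPACT model~\cite{depact} is passive and has an error estimate, but converges algebraically in the number of sections, each of which has its own delays. The delay-rational model of~\cite{delauretis} is derived for constant parameters and assessed numerically. Talitckii and Peet~\cite[Corollary 7]{peet} prove finite-band error bounds for stable rational approximations of a broad class of PDEs, with a guaranteed order that grows at least linearly with the bandwidth. Squared-logarithmic orders are familiar for isolated branch points~\cite{newman,gopal}, and we borrow the geometric clustering of poles from that theory. We know of no earlier polylogarithmic order bound for coupled lossy lines, and of no earlier result that more than $n$ delays can be required.

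Section~\ref{sec:line} defines the line and its models. Section~\ref{sec:delays} selects the delays, and Section~\ref{sec:rational} constructs the filters and proves the upper bound. Lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:concl} discusses what remains open.

\subsection{Preliminaries}
\subsubsection{Sets and numbers}
The imaginary unit is $\j$. Write $\mathbb D:=\C\setminus(-\infty,0]$, $\Sigma_\phi:=\{s\ne0 \mid |\arg s|\le\phi\}$ and $\Sigma:=\Sigma_{2\pi/3}$. The angle subtended at $z\notin\R$ by a real interval $E$ is $\angle(z,E)$. The letter $C$ denotes positive \emph{absolute} constants, which may change between occurrences.

\subsubsection{Linear algebra}
Norms are Euclidean or spectral, and $e_1,\dots,e_n$ is the standard basis. A matrix $X$ is \emph{accretive} if $\Hr(X):=(X+X^*)/2\succ0$. If $\Hr(X)\succeq\alpha\I$ with $\alpha>0$, then
\begin{equation}\label{eq:inv}
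\|X^{-1}\|\le\alpha^{-1},\qquad \Hr(X^{-1})\succeq\alpha\|X\|^{-2}\I .
\end{equation}
A product $X$ of two accretive matrices has no eigenvalue in $(-\infty,0]$~\cite{ballantine}, so it has a principal square root~\cite[Proposition 4]{source}. That root satisfies $\sqrt X^{\,-1}=\frac2\pi\int_0^\infty(u^2\I+X)^{-1}\d u$~\cite[Chapter 6]{higham}.

\subsubsection{Functions}
Set $\|F\|_\infty:=\sup_{\Re s>0}\|F(s)\|$. With $\d^2p$ denoting area measure, the Cauchy--Pompeiu formula~\cite[Theorem 1.2.1]{hormander} for a smooth, compactly supported $F$ is
\begin{equation}\label{eq:pompeiu}
F(s)=\frac1\pi\int_\C\frac{\dbar F(p)}{s-p}\d^2p .
\end{equation}
Excising a small disc shows that it remains valid for $s\neq0$ if $F$ is smooth only off the origin, provided $F(p)$ and $p\,\dbar F(p)$ are bounded.

\section{Propagation and admittance matrices}\label{sec:line}
\subsection{Transmission line dynamics}
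Scale position so that the line has length one. The Laplace transforms $v,i\in\C^n$ of its voltages and currents obey
\begin{equation}\label{eq:tel}
\frac{\d v}{\d\zeta}=-\Zb(s)i,\qquad \frac{\d i}{\d\zeta}=-\Yb(s)v,\qquad \zeta\in[0,1].
\end{equation}

\begin{assumption}[Parameters]\label{ass:line}
For $s\in\mathbb D$,
\begin{align*}
\Zb(s)&=\Lb s+\Rb+\int_{(0,\infty)}\frac{s}{s+\lambda}\d\mu_Z(\lambda),\\
\Yb(s)&=\Cb s+\Gb+\int_{(0,\infty)}\frac{s}{s+\lambda}\d\mu_Y(\lambda),
\end{align*}
where the four matrices and the values of the two measures are real, symmetric and positive semi-definite. The number $\kappa\ge2$ satisfies $\Lb,\Cb\succeq\kappa^{-1}\I$ and $\Zb(1),\Yb(1)\preceq\kappa\I$. The \emph{band} is $\{\j\omega\mid\kappa^{-1}\le|\omega|\le\kappa\}$.
\end{assumption}

The constant-parameter Telegrapher's equation has $\mu_Z=\mu_Y=0$. The integrals allow any distribution of relaxation rates, including the skin-effect term $\sqrt s$ and Debye dielectrics. They do not allow resonant dispersion. Multiplying the length by $d$ multiplies $\Zb$ and $\Yb$ by $d$, so $\kappa$ need grow only linearly with length and bandwidth.

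\subsection{Derivation and growth bounds}
Let $s=re^{\j\phi}\in\mathbb D$. The arguments of $1$, $s$ and $s/(s+\lambda)$ lie between $0$ and $\phi$, and
\begin{equation}\label{eq:sl}
(r+\lambda)\cos(\phi/2)\le|s+\lambda|\le r+\lambda .
\end{equation}
Hence $\tilde\Zb:=\Zb(s)/\sqrt s$ satisfies
\begin{equation}\label{eq:acc}
\Hr(\tilde\Zb)\succeq\frac{\cos(\phi/2)}{\sqrt r}\Zb(r),\qquad
\|\tilde\Zb\|\le\frac{\|\Zb(r)\|}{\sqrt r\cos(\phi/2)},
\end{equation}
and likewise for $\tilde\Yb:=\Yb(s)/\sqrt s$. Both are accretive, so
\[
\Gamma:=\sqrt s\,\sqrt{\tilde\Zb\tilde\Yb},\qquad H:=e^{-\Gamma},\qquad Y_c:=\Zb^{-1}\Gamma
\]
are analytic on $\mathbb D$. These are the propagation exponent, the \emph{propagation matrix} and the \emph{characteristic admittance}. The solutions of \eqref{eq:tel} are
\begin{align*}
v&=e^{-\zeta\Gamma}w_++e^{-(1-\zeta)\Gamma}w_-,\\
i&=Y_c\big(e^{-\zeta\Gamma}w_+-e^{-(1-\zeta)\Gamma}w_-\big),
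\end{align*}
and they satisfy the power balance
\begin{equation}\label{eq:power}
-\frac{\d}{\d\zeta}\Re(v^*i)=i^*\Hr(\Zb)i+v^*\Hr(\Yb)v .
\end{equation}
With $w:=(w_+,w_-)$, the port voltages are $\mathcal Vw$ and the inward port currents are $\mathcal Iw$, where
\begin{equation}\label{eq:ports}
\mathcal V:=\begin{bmatrix}\I&H\\H&\I\end{bmatrix},\qquad
\mathcal I:=\begin{bmatrix}Y_c&-Y_cH\\-Y_cH&Y_c\end{bmatrix}.
\end{equation}
The admittance matrix of the line is $\mathcal Y:=\mathcal I\mathcal V^{-1}$.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass:line}, $Y_c$ is accretive on $\mathbb D$. Let $\varrho\ge\kappa$ and $s\in\Sigma_{3\pi/4}$, with $\varrho^{-1}\le|s|\le\varrho$.
\begin{enumerate}
\item $\Zb,\Yb,\Gamma,Y_c$ have norm at most $\varrho^C$, and $\Hr(Y_c)\succeq\varrho^{-C}\I$.
\item If $\Re s\ge0$, then $\|e^{-\zeta\Gamma}\|\le\varrho^C$ for all $\zeta\ge0$.
\item If, in addition, $\Hr(\Zb),\Hr(\Yb)\succeq\varrho^{-1}\I$, then $\Hr(\mathcal V^*\mathcal I)\succeq\varrho^{-C}\I$.
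\end{enumerate}
\end{lemma}
\begin{proof}
The integral for the inverse square root gives
\[
Y_c^{-1}=\frac2\pi\int_0^\infty\big(u^2\tilde\Zb^{-1}+\tilde\Yb\big)^{-1}\d u ,
\]
which is Drury's geometric mean of accretive matrices~\cite{drury}. The integrand is accretive. Since $r\Lb\preceq\Zb(r)\preceq\max\{1,r\}\Zb(1)$, and similarly for $\Yb$, the first clause follows from \eqref{eq:inv}, \eqref{eq:acc} and $\Gamma=\Zb Y_c$.

For $\Re s\ge0$ and $w_-=0$, \eqref{eq:power} shows that $v^*\Hr(Y_c)v$ is non-increasing in $\zeta$. This gives the second clause.

For the third, let $x:=(v,i)$. Integrating \eqref{eq:power} yields $\Re(w^*\mathcal V^*\mathcal Iw)\ge\varrho^{-1}\int_0^1\|x\|^2$. By \eqref{eq:tel},
\[
\max_\zeta\|x\|^2\le\int_0^1\big(\|x\|^2+2\|x\|\|x'\|\big)\le\varrho^C\int_0^1\|x\|^2 .
\]
Finally, $2w_+=v(0)+Y_c^{-1}i(0)$ and $2w_-=v(1)-Y_c^{-1}i(1)$.
\end{proof}

\subsection{Delay-rational models}
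\begin{defn}[Model]\label{def:model}
A \emph{model} of \emph{order} $N\ge1$, with finite delay set $\Theta\subset[0,\infty)$, is a pair
\[
\hat H(s)=\sum_{\theta\in\Theta}e^{-s\theta}\frac{P_\theta(s)}{q(s)},\qquad \hat Y_c(s)=\frac{P(s)}{q(s)} .
\]
Here $q$ is a real polynomial of degree $N$ with all roots in the open left half-plane, and $P_\theta,P$ are real matrix polynomials of degree at most $N$. The model is \emph{$\epsilon$-accurate} if
\begin{enumerate}
\item $\|\hat H-H\|\le\epsilon$ and $\|\hat Y_c-Y_c\|\le\epsilon$ on the band;
\item $\|\hat H\|_\infty\le\|H\|_\infty+\epsilon$.
\end{enumerate}
It is \emph{strictly passive} if the admittance matrix $\hat{\mathcal Y}$ formed from it by \eqref{eq:ports} is analytic and bounded on $\Re s\geq0$, with uniformly positive definite Hermitian part.
\end{defn}

The second condition is the out-of-band gain constraint. Models that use different poles for different delays are included, by passing to a common denominator.

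\section{The delays}\label{sec:delays}
Throughout this section and the next, Assumption~\ref{ass:line} holds, and $\delta>0$ and $K$ are parameters with
\begin{equation}\label{eq:dK}
K\ge n,\qquad 4\kappa\delta K<1 .
\end{equation}
In particular, $n,\kappa,K\le1/\delta$ and $\delta<1/8$. Waves attenuated by $e^{-K}$ will be neglected.

\subsection{Regularisation}
The behaviour of the line far outside the band is removed by the substitution
\[
m(s):=\frac{s+\delta}{1+\delta s}=\delta+(\delta^{-1}-\delta)\frac{s}{s+\delta^{-1}} .
\]
It satisfies $|\arg m(s)|\le|\arg s|$, and $\delta/3\le|m|\le3/\delta$ on $\Sigma_{3\pi/4}$. It maps the closed right half-plane into the disc with diameter $[\delta,1/\delta]$. Write $\Gamma_\delta:=\Gamma\circ m$ and $H_\delta:=H\circ m$.

For $\lambda>0$, the function $m/(m+\lambda)$ is a non-negative combination of $1$ and $s/(s+m(\lambda))$, and $m(\lambda)\le1/\delta$. Therefore
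\[
W(s):=\frac1s\begin{bmatrix}\Yb(m(s))&0\\0&\Zb(m(s))\end{bmatrix}
=\int_{[0,1/\delta]}\frac{\d\mu(\lambda)}{s+\lambda}
\]
for a positive semi-definite measure $\mu$. Its total mass is $\diag(\Yb(1/\delta),\Zb(1/\delta))\succeq(\kappa\delta)^{-1}\I$. For $x\in\C^{2n}$ and $r>0$, define
\[
|x|_r^2:=\int\frac{r^2}{(r+\lambda)^2}\,x^*\d\mu(\lambda)\,x ,
\]
which is non-decreasing in $r$. By \eqref{eq:sl} and the Cauchy--Schwarz inequality, any $s,s'\in\Sigma$ with moduli $r,r'$ satisfy
\begin{equation}\label{eq:key}
\big|y^*\big(W(s)-W(s')\big)x\big|\le4\Big(\frac1r+\frac1{r'}\Big)|x|_r|y|_{r'} .
\end{equation}

\subsection{Weakly attenuated modes}
Let $J:=\begin{bsmallmatrix}0&\I\\\I&0\end{bsmallmatrix}$, which has $n$ positive and $n$ negative eigenvalues. A \emph{mode} is a triple $(s,\gamma,x)$ with $s=re^{\j\phi}\in\mathbb D$ and
\[
\Gamma_\delta(s)v=\gamma v,\qquad x=\big(v,\,Y_c(m(s))v\big),\qquad x^*Jx=1 .
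\]
Every eigenvalue belongs to a mode, because $Y_c$ is accretive. With $\tau:=\gamma/s$, a mode satisfies $W(s)x=\tau Jx$, so $\tau=x^*W(s)x$. Define
\[
\ell:=\int\frac{r^2}{|s+\lambda|^2}\,x^*\d\mu(\lambda)\,x\ \ge\ |x|_r^2>0 .
\]
Then $\Im\tau=-\ell\sin\phi/r$, and
\begin{align}
\Re(\gamma-s\theta)&=r(\Re\tau-\theta)\cos\phi+\ell\sin^2\phi,&&\theta\in\R,\label{eq:re}\\
\Re\gamma&\ge\ell,&&\Re s\ge0.\label{eq:att}
\end{align}

Call a mode \emph{live} if $s\in\Sigma$ and $|x|_r^2\le K$. Its \emph{centre} is then $t:=x^*W(r)x>0$, and \eqref{eq:key} gives
\begin{equation}\label{eq:centre}
|\tau-t|\le8K/r .
\end{equation}
Live modes have $r<1/\delta$. Indeed $\|x\|\ge1$, so $r\ge1/\delta$ would give $|x|_r^2\ge1/(4\kappa\delta)>K$.

The next result shows that $n$ centres account for the live modes at all frequencies at once.

\begin{lemma}[Anchors]\label{lem:anchor}
There are $n_0\le n$ live modes $(s_k,\gamma_k,x_k)$, with centres $t_k$ and non-increasing frequencies $\omega_k:=|s_k|$, such that:
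\begin{enumerate}
\item $|x_k^*Jx_l|\le1/(2n)$ for $k\ne l$;
\item for every live mode $(s,\gamma,x)$, some $k$ satisfies $|s|\le\omega_k$ and $|\gamma-st_k|\le40nK$.
\end{enumerate}
\end{lemma}
\begin{proof}
At step $l$, consider the live modes whose centres satisfy $|t-t_k|\ge32nK/|s|$ for all $k<l$. Stop if there are none. Otherwise choose one with the largest $|s|$. It exists because, by Lemma~\ref{lem:basic}, the live modes with $|s|$ above any positive threshold (inclusive) form a compact set.

For $k<l$,
\[
(\tau_l-\overline{\tau_k})\,x_k^*Jx_l=x_k^*\big(W(s_l)-W(\overline{s_k})\big)x_l .
\]
The right side has modulus at most $8K/\omega_l$ by \eqref{eq:key}, whereas $|\tau_l-\overline{\tau_k}|\ge16nK/\omega_l$ by \eqref{eq:centre}. This proves the first clause. If $n+1$ modes were chosen, their Gram matrix $[x_k^*Jx_l]$ would be diagonally dominant, hence positive definite, contradicting the signature of $J$.

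Thus every live mode is excluded by some first index $k$. It was still eligible at step $k$, so $|s|\le\omega_k$. Also $|\gamma-st_k|\le32nK+8K$.
\end{proof}

\subsection{Precursors}
A delay followed by a stable filter cannot reproduce anything that arrives before that delay. We therefore need the frequencies at which a wave runs slightly ahead of an anchor. Set
\[
U:=300nK,\qquad A:=20U,\qquad B:=10^5A .
\]
For $a\le n_0$, let $\mathcal X_a$ be the span of $x_1,\dots,x_a$, and let $\mathcal X_a^\perp$ be its $J$-orthogonal complement. The form $J$ is positive definite on $\mathcal X_a$. Hence $\C^{2n}=\mathcal X_a\oplus\mathcal X_a^\perp$, and $J$ has $n-a$ positive squares on $\mathcal X_a^\perp$. For $\sigma>0$, the form $W(\sigma)-tJ$ restricted to $\mathcal X_a^\perp$ is therefore singular at exactly $n-a$ positive values of $t$, counted with multiplicity. Denote them by
\[
g_{a1}(\sigma)\le\dots\le g_{a,n-a}(\sigma).
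\]
Since $W(\sigma)\succ0$ decreases with $\sigma$, the min--max principle shows that each $g_{aj}$ is non-increasing.

\begin{lemma}[Deflation]\label{lem:deflate}
Let $0<\sigma\le\omega_a$ and $t\in\spec(\Gamma_\delta(\sigma)/\sigma)$. If $|t-t_b|\ge U/\sigma$ for every $b\le a$, then $t=g_{aj}(\sigma')$ for some $j\le n-a$ and $\sigma'\in[\sigma/2,2\sigma]$.
\end{lemma}
\begin{proof}
The number $t$ is positive, and $Q:=W(\sigma)-tJ$ is singular. For $b\le a$,
\[
Qx_b=\big(W(\sigma)-W(s_b)\big)x_b+(\tau_b-t)Jx_b ,
\]
and $|x_b|_\sigma^2\le|x_b|_{\omega_b}^2\le K$. For $y\in\mathcal X_a^\perp$, \eqref{eq:key} gives $|y^*Qx_b|\le8\sqrt K|y|_\sigma/\sigma$. So for $x=\sum_b\alpha_bx_b$,
\[
2|y^*Qx|\le\frac{|y|_\sigma^2}{2\sigma}+\frac{128nK}{\sigma}\|\alpha\|^2 .
\]
The integral for $W$ shows that $|y|_\sigma^2/(2\sigma)$ is at most each of $y^*(W(\sigma/2)-W(\sigma))y$ and $y^*(W(\sigma)-W(2\sigma))y$. Thus the block-diagonal forms
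\begin{multline*}
Q_\vartheta[x+y]:=x^*Qx+\vartheta\,\frac{128nK}{\sigma}\|\alpha\|^2\\
+y^*\big(W(2^{-\vartheta}\sigma)-tJ\big)y,\qquad \vartheta\in[-1,1],
\end{multline*}
satisfy $Q_{-1}\preceq Q\preceq Q_1$.

By \eqref{eq:key}, \eqref{eq:centre} and Lemma~\ref{lem:anchor}, distinct $b,b'\le a$ satisfy
\[
|x_b^*Qx_b-(t_b-t)|\le\frac{8K}\sigma,\quad
|x_{b'}^*Qx_b|\le\frac{|t_b-t|}{2n}+\frac{12K}\sigma .
\]
As $|t_b-t|\ge300nK/\sigma$, the first block of every $Q_\vartheta$ is strictly diagonally dominant by columns, and so is nonsingular.

If the conclusion failed, the second block would also be nonsingular for every $\vartheta$. Then $Q_{-1}$ and $Q_1$ would be nonsingular with equal inertia. This forces $Q$ to be nonsingular, a contradiction.
\end{proof}

For $1\le j\le n-a$, consider the set
\[
S_{aj}:=\{\sigma>0\mid U/2\le\sigma\,(t_a-g_{aj}(\sigma))\le72A\}.
\]
Because $t_a-g_{aj}$ is non-decreasing, any two of its elements have ratio at most $144A/U=2880$. Pick one element $\sigma_{aj}$ from each non-empty $S_{aj}$, and put $\sigma_{a0}:=\omega_a$. The delay set $\Theta$ consists of the numbers
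\begin{equation}\label{eq:Theta}
\theta_{aj}:=\max\{0,\ t_a-B/\sigma_{aj}\}.
\end{equation}
Its size is at most $\sum_{a=1}^n(n-a+1)=n(n+1)/2$.

\subsection{Causality of the selected delays}
Lemma~\ref{lem:deflate} concerns real frequencies. The following version of L\"owner's lemma on harmonic measure carries that information into the complex plane.

\begin{lemma}\label{lem:lowner}
Let $E_1\subset(0,\infty)$ be a bounded open interval, and $E_2$ a compact real interval. Suppose $\spec(\Gamma_\delta(\sigma)/\sigma)\cap E_2=\emptyset$ for all $\sigma\in E_1$. If $\Im s>0$ and $\tau\in\spec(\Gamma_\delta(s)/s)$, then
\[
\angle(s,E_1)+\angle(\tau,E_2)\le\pi .
\]
\end{lemma}
\begin{proof}
Every such $\tau$ lies in the open lower half-plane, where $\angle(\cdot,E_2)=\Re f$ for an analytic $f$. So $u(s):=\max_\tau\angle(\tau,E_2)$ is the logarithm of the spectral radius of the analytic matrix $\exp f(\Gamma_\delta(s)/s)$. Such a function is subharmonic by Vesentini's theorem~\cite{vesentini}.

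Now $0\le u\le\pi$, and $u\to0$ at each point of $E_1$. The bounded subharmonic function $u+\angle(\cdot,E_1)$ therefore has upper limit at most $\pi$ at all real points, except possibly the two endpoints of $E_1$. The extended maximum principle completes the proof.
\end{proof}

Let $s\in\Sigma$ and $\gamma\in\spec\Gamma_\delta(s)$. Say that $\gamma$ is
\begin{itemize}
\item \emph{covered by $k$} if $|s|\le\omega_k$ and $|\gamma-st_k|\le A$;
\item \emph{near $k$} if $|s|\le2\omega_k$ and $|\gamma-st_k|\le2A$;
\item \emph{uncovered} if no $k$ covers it.
\end{itemize}
By Lemma~\ref{lem:anchor}, the modes of an uncovered eigenvalue have $\ell>K$. Covered eigenvalues will be retained in the model, and those near no anchor will be discarded. The next result controls the eigenvalues in between. Put $\beta:=K/(8A+8B)$, which is an absolute constant divided by $n$.

\begin{proposition}\label{prop:causal}
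Let $s\in\Sigma_{\pi/2+\beta}$, and let $\gamma\in\spec\Gamma_\delta(s)$ be uncovered but near $a$. Then some $\theta\in\Theta$ satisfies
\begin{equation}\label{eq:causal}
|\gamma-s\theta|\le10^5B,\qquad \Re(\gamma-s\theta)\ge K/2 .
\end{equation}
\end{proposition}
\begin{proof}
By conjugate symmetry, take $s=re^{\j\phi}$ with $\phi\ge0$. If $\phi>\pi/2$, choose $\theta=\theta_{a0}$. Then $|\gamma-s\theta|\le2A+2B$, and \eqref{eq:re} gives $\Re(\gamma-s\theta)\ge K\cos^2\beta-\beta(2A+2B)\ge K/2$.

Now let $\phi\le\pi/2$. The truncation at zero in \eqref{eq:Theta} may be ignored. Indeed, suppose a negative value $t_b-B/\sigma_{bj}$ satisfies \eqref{eq:causal}. Then $0\in\Theta$ lies between that value and $t_a$, so $\theta=0$ satisfies the first inequality by convexity, and the second by \eqref{eq:att}.

Since $\cos\phi+\sin^2\phi\ge1$, \eqref{eq:re} shows that the second inequality holds whenever
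\begin{equation}\label{eq:suff}
r(\Re\tau-\theta)\ge K .
\end{equation}
In particular, both inequalities hold whenever
\begin{equation}\label{eq:early}
3A\le r(t_a-\theta)\le23040B .
\end{equation}
If $r\ge\omega_a/4$, then $\theta_{a0}$ satisfies \eqref{eq:early}. So assume $r<\omega_a/4$. If $3A\le r(t_a-t_b)\le10A$ for some $b\le a$, then $\theta_{b0}$ satisfies \eqref{eq:early}. So assume there is no such $b$.

Let $t_b$ be the smallest of $t_1,\dots,t_a$ with $r(t_a-t_b)<3A$, and set
\begin{gather*}
t_-:=t_a-9A/r,\qquad t_+:=t_b-4U/r,\\
E_1:=(r/4,4r),\qquad E_2:=[t_-,t_+].
\end{gather*}
The interval $E_2$ has distance at least $4U/r$ from each of $t_1,\dots,t_a$. There are two cases.

\emph{Case 1: $\Gamma_\delta(\sigma)/\sigma$ has an eigenvalue $t\in E_2$ for some $\sigma\in E_1$.} Lemma~\ref{lem:deflate} gives $t=g_{aj}(\sigma')$ with $\sigma'\in[r/8,8r]$. Since $4U\le r(t_a-t)\le9A$, we have $\sigma'\in S_{aj}$. Thus $r$ and $\sigma_{aj}$ agree within a factor $8\cdot2880=23040$, and $\theta_{aj}$ satisfies \eqref{eq:early}.

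\emph{Case 2: there is no such eigenvalue.} Let $\xi:=|\arg(\tau-t_+)|$. If $\phi>0$, then
\begin{align*}
\pi-\angle(s,E_1)&\le\phi+2\arcsin\tfrac14,\\
\angle(\tau,E_2)&=\xi-|\arg(\tau-t_-)|\ge\xi-\arcsin\tfrac29 .
\end{align*}
Lemma~\ref{lem:lowner} gives $\xi\le\phi+\pi/4$. If $\phi=0$, then $\tau$ is real, exceeds $t_-$ and avoids $E_2$, so $\xi=0$.

Since $\gamma$ is uncovered and $r\le\omega_b$, we have $r|\tau-t_+|\ge A-4U=16U$. Take $\theta=\theta_{b0}\le t_b$, for which $|\gamma-s\theta|\le5A+B$. If $\xi\le\pi/4$, then $r(\Re\tau-t_b)\ge16U/\sqrt2-4U\ge7U$, so \eqref{eq:suff} holds. If $\xi>\pi/4$, then $\gamma-st_+$ has argument $\phi-\xi\in[-\pi/4,\pi/4]$. Hence $\Re(\gamma-s\theta)\ge\Re(\gamma-st_b)\ge7U$.
\end{proof}

\section{The rational filters}\label{sec:rational}
\subsection{Decomposition of the propagation matrix}
Let $\mathcal W$ be the closure of $\{p\mid0<|p|\le2/\delta,\ |\arg p|\ge\pi/2+\beta\}$. An \emph{atom} is a scalar function of $s$ of one of the two forms
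\begin{gather}
e^{-s\theta}/(s-p),\qquad p\in\mathcal W,\label{eq:atom1}\\
\int_\theta^{\theta'}e^{p(u-\theta)}e^{-su}\d u,\qquad |p||\theta'-\theta|\le10^6B,\label{eq:atom2}
\end{gather}
with $\theta,\theta'\in\Theta$. A \emph{superposition} is an integral of atoms against a matrix measure. Its \emph{mass} is the total variation of that measure.

\begin{proposition}\label{prop:atoms}
Uniformly on $\Re s\ge\delta$, the matrix $H_\delta$ is within $\delta^{-Cn}e^{-K/2}$ of a superposition of mass at most $\delta^{-Cn}e^{CnK}$.
\end{proposition}
\begin{proof}
\emph{Step 1: local projectors.} Lemma~\ref{lem:basic} and Cauchy's estimate bound $\|\Gamma_\delta(p)\|$ and $\|p\Gamma_\delta'(p)\|$ by $\delta^{-C}$ on $\Sigma_{0.7\pi}$. For $c\in\Sigma$, form the union of the open unit discs about the eigenvalues of $\Gamma_\delta(c)$. Call its components the \emph{clusters} of $c$. Each has diameter at most $2n$ and perimeter at most $2\pi n$. Expansion in the nilpotent part of a Schur form shows that $\|(z\I-\Gamma_\delta(c))^{-1}\|\le\delta^{-Cn}$ for $z$ outside the clusters.

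Take $h=\delta^{Cn}$ with a sufficiently large $C$. By a Neumann series, the resolvent bound persists, up to a factor of two, for $\Gamma_\delta(p)$ with $p$ in $D_c:=\{p\mid|p-c|<h|c|\}$. Each cluster $O$ then has a Riesz projector $\Pi_O(p)$, analytic on $D_c$. Integration around $O$ gives
\begin{equation}\label{eq:riesz}
\begin{gathered}
\|\Pi_O(p)\|\le\delta^{-Cn},\\
\|e^{p\theta}H_\delta(p)\Pi_O(p)\|\le\delta^{-Cn}e^{-\Re(\gamma-p\theta)},
\end{gathered}
\end{equation}
for any real $\theta$ and any $\gamma\in O\cap\spec\Gamma_\delta(p)$.

If $O$ contains a covered eigenvalue at some $p\in D_c\cap\Sigma$, give $O$ the label $k$ of one covering anchor. Otherwise give it the label $0$. In the first case, all eigenvalues in $O$ are near $k$ throughout $D_c\cap\Sigma$. This holds because $O$ has diameter at most $2n$, while $|p|t_k\le\delta^{-C}$, so that $pt_k$ varies by less than one over $D_c$.

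\emph{Step 2: gluing.} Using a regular grid in $\log p$, choose a locally finite family of the $D_c$, and smooth $\chi_c\ge0$ compactly supported in them, such that on $\Sigma$
\[
\textstyle\sum_c\chi_c=1,\qquad \sum_c|\dbar\chi_c(p)|\le C/(h|p|).
\]
Let $\psi$ be a smooth function of $\arg p$ with values in $[0,1]$, equal to one on $\Sigma_{0.55\pi}$ and to zero outside $\Sigma_{0.6\pi}$. For $1\le k\le n_0$, define
\[
F_k(p):=\psi(p)\,e^{p\theta_{k0}}H_\delta(p)\sum_c\chi_c(p)\sum_{O}\Pi_O(p),
\]
where the inner sum is over clusters of $c$ labelled $k$. This function is supported in $|p|\le2/\delta$. An eigenvalue near $k$ has $|\gamma-p\theta_{k0}|\le2A+2B$, so \eqref{eq:riesz} bounds $F_k$ and $p\,\dbar F_k$ by $\delta^{-Cn}e^{CnK}$.

Let $\Re s\ge\delta$. By \eqref{eq:att} and \eqref{eq:riesz}, clusters labelled $0$ contribute at most $\delta^{-Cn}e^{-K}$ to $H_\delta(s)$. Up to this error, \eqref{eq:pompeiu} shows that $H_\delta(s)$ equals
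\begin{equation}\label{eq:rep}
\sum_ke^{-s\theta_{k0}}F_k(s)=\frac1\pi\int\sum_k\frac{e^{-s\theta_{k0}}}{s-p}\,\dbar F_k(p)\d^2p .
\end{equation}
The integral over $\mathcal W$ is a superposition of atoms \eqref{eq:atom1} with the stated mass.

\emph{Step 3: the remaining poles.} Let $p\in\Sigma_{\pi/2+\beta}$ with $|p|\le2/\delta$, so $\psi=1$ near $p$. Put $E_\theta:=e^{-(s-p)\theta}/(s-p)$. Set $E_O:=E_{\theta_{k0}}$ if $O$ has label $k\ge1$, and $E_O:=0$ otherwise. The projectors of each $c$ sum to $\I$, and $\sum_c\dbar\chi_c=0$. The integrand in \eqref{eq:rep} is therefore
\[
\sum_{c,c'}\chi_{c'}\,\dbar\chi_c\sum_{O,O'}(E_O-E_{O'})\,H_\delta(p)\Pi_O(p)\Pi_{O'}(p),
\]
where $O$ and $O'$ range over the clusters of $c$ and $c'$. A term vanishes unless $O\cap O'$ contains an eigenvalue $\gamma$ of $\Gamma_\delta(p)$ and at least one label is nonzero. Observe that
\[
E_\theta-E_{\theta'}=e^{p\theta}\int_\theta^{\theta'}e^{p(u-\theta)}e^{-su}\d u .
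\]
If both labels are nonzero, then $\gamma$ is near both. By \eqref{eq:riesz}, $(E_O-E_{O'})H_\delta\Pi_O\Pi_{O'}$ is then an atom \eqref{eq:atom2} times a matrix of norm at most $\delta^{-Cn}e^{CnK}$.

If exactly one label is zero, Proposition~\ref{prop:causal} applies to $\gamma$. Let $\theta$ be the least delay that satisfies \eqref{eq:causal} for some eigenvalue in $O\cap O'$. This choice is measurable in $p$ and independent of $s$. Replacing the zero kernel by $E_\theta$ produces a term of the preceding kind. By \eqref{eq:causal}, \eqref{eq:riesz} and $|e^{-s\theta}|\le1$, the change is
\[
\|E_\theta H_\delta\Pi_O\Pi_{O'}\|\le\delta^{-Cn}e^{-K/2}/|s-p| .
\]
Finally, $|p|^{-1}$ and $|p|^{-1}|s-p|^{-1}$ both have integral at most $C\delta^{-2}$ over $|p|\le2/\delta$. This bounds the mass and the error.
\end{proof}

\subsection{Order bounds}
All atoms can be approximated with a single set of poles. The atoms \eqref{eq:atom2} are distributed delays, and are replaced by simpler distributed delays, in the spirit of~\cite{lu}.

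\begin{lemma}\label{lem:poles}
For each integer $N_0\ge CnK$, there is a real polynomial $q_0$ of degree at most $CnN_0\log(1/\delta)$ with the following properties. It depends only on $n,\delta,N_0$, and its roots have non-positive real parts. On $\Re s\ge\delta$, every atom is within $2^{1-N_0}/\delta$ of a function $\sum_\theta e^{-s\theta}p_\theta(s)/q_0(s)$, where $\deg p_\theta\le\deg q_0$ and only the delays of that atom occur.
\end{lemma}
\begin{proof}
The part of $\mathcal W$ with $2^l\delta\le\delta-\Re p\le2^{l+1}\delta$ has height at most $C2^l\delta/\beta$. So $\mathcal W$ is covered by $Cn\log(1/\delta)$ discs of the form $|p-z|\le(\delta-\Re z)/2$, with $\Re z\le0$. Take the set of centres to be closed under conjugation and to contain $0$, and let $q_0(s):=\prod_z(s-z)^{N_0}$.

For \eqref{eq:atom1}, keep the first $N_0$ terms of $(s-p)^{-1}=\sum_{l\ge0}(p-z)^l(s-z)^{-l-1}$. Its ratio has modulus at most $1/2$, and $|s-z|\ge\delta$.

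For \eqref{eq:atom2}, keep the first $N_0$ Taylor terms of $e^{p(u-\theta)}$. The remainder is at most $2^{1-N_0}$ if $N_0\ge2e\cdot10^6B$, and $\int_0^\infty|e^{-su}|\d u\le1/\delta$. Integration by parts expresses the truncated atom through $e^{-s\theta}s^{-l}$ and $e^{-s\theta'}s^{-l}$, with $1\le l\le N_0$.
\end{proof}

\begin{theorem}[Existence of small models]\label{thm:upper}
Under Assumption~\ref{ass:line}, for every $\epsilon\in(0,1)$, the line has a strictly passive, $\epsilon$-accurate model with
\[
|\Theta|\le\frac{n(n+1)}2,\qquad N\le Cn^3\log^2\frac{n\kappa}{\epsilon}.
\]
Its denominator $q$ depends only on $n$, $\kappa$ and $\epsilon$.
\end{theorem}
\begin{proof}
Set $\delta:=(\epsilon/(n\kappa))^{c_1}$ and $K:=c_0n\log(1/\delta)$. The absolute constant $c_0\ge1$ is fixed first, and $c_1$ is then taken large enough for \eqref{eq:dK}. No constant $C$ above depends on either.

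Apply Lemma~\ref{lem:poles} to each atom in Proposition~\ref{prop:atoms}, with $N_0=\lceil CnK\rceil$ and $C$ large. This gives $\tilde H$, with delays $\Theta$ and denominator $q_0$, whose distance from $H_\delta$ on $\Re s\ge\delta$ is at most
\[
\eta:=\delta^{-Cn}e^{-K/2}=\delta^{(c_0/2-C)n}.
\]

The function $Y_c\circ m$ is analytic off $[-1/\delta,-\delta]$, including at infinity. That segment is interior to $\mathcal W$. On $\partial\mathcal W$, the values of $m$ lie in $\Sigma$ and have modulus in $[\delta/3,3/\delta]$, so $\|Y_c\circ m\|\le\delta^{-C}$ there. Outside $\mathcal W$,
\[
Y_c(m(s))=Y_c(1/\delta)+\frac1{2\pi\j}\oint_{\partial\mathcal W}\frac{Y_c(m(p))}{s-p}\d p .
\]
Expanding $(s-p)^{-1}$ as in Lemma~\ref{lem:poles} gives a proper rational $\tilde Y_c$ with denominator $q_0$ and error at most $\eta$.

Taking real parts of the numerator coefficients preserves both error bounds, by conjugate symmetry. Define $\hat H(s):=\tilde H(s+\delta)$ and $\hat Y_c(s):=\tilde Y_c(s+\delta)$. This is a model of the stated size, with denominator $q_0(s+\delta)$. For $\Re s\ge0$ and $s':=m(s+\delta)$,
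\begin{equation}\label{eq:close}
\|\hat H(s)-H(s')\|\le\eta,\qquad\|\hat Y_c(s)-Y_c(s')\|\le\eta .
\end{equation}

Since $\Re s'\ge\delta$ and $|s'|\le1/\delta$, all of Lemma~\ref{lem:basic} applies at $s'$ with $\varrho=\kappa/\delta\le\delta^{-2}$. Fix $c_0$ so large that $\eta\le\delta$ and, by \eqref{eq:close}, $\Hr(\hat{\mathcal V}^*\hat{\mathcal I})\succeq\delta^C\I$ on $\Re s\ge0$. Both $\hat{\mathcal V}$ and $\hat{\mathcal I}$ are bounded there. Hence $\hat{\mathcal V}$ has a bounded inverse, and the model is strictly passive.

The gain constraint follows from \eqref{eq:close}. On the band, $|s'-s|\le3\delta\kappa^2$. Lemma~\ref{lem:basic} and Cauchy's estimate show that $\Gamma$ and $Y_c$ change by at most $\kappa^C\delta$ between $s$ and $s'$. So does $H$, by the second clause of that lemma and
\[
e^{-X}-e^{-X'}=\int_0^1e^{-\zeta X}(X'-X)e^{-(1-\zeta)X'}\d\zeta .
\]
For large $c_1$, the total error $\eta+\kappa^C\delta$ is at most $\epsilon$.
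\end{proof}

\subsection{Implications for faulted networks}
Consider a network with nodal admittance matrix
\[
\mathcal N=\mathcal N_0+\textstyle\sum_lT_l^*\mathcal Y_lT_l ,
\]
where $T_l$ selects the port voltages of line $l$. The matrix $\mathcal N_0$ collects loads and faults, and is only required to satisfy $\Hr(\mathcal N_0)\succeq0$. A fault in the interior of a line splits it into two lines. Let $\hat{\mathcal N}$ be obtained by replacing each line by its model, and write $\|V\|_{\mathcal N}^2:=\Re(V^*\mathcal NV)$ for the dissipated power.

\begin{corollary}[Uniformity over faults]\label{cor:net}
Suppose each line satisfies Assumption~\ref{ass:line} and $\Rb,\Gb\succeq\kappa^{-1}\I$. The models in Theorem~\ref{thm:upper} can then be chosen, with the same size bounds and independently of the network, so that on the band
\[
\mathcal NV=\hat{\mathcal N}\hat V\implies\|V-\hat V\|_{\mathcal N}\le\epsilon\|\hat V\|_{\mathcal N}.
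\]
\end{corollary}
\begin{proof}
On the band, Lemma~\ref{lem:basic} gives $\|\mathcal V^{-1}\|\le\kappa^C$ and $\Hr(\mathcal Y)\succeq\kappa^{-C}\I$. Apply Theorem~\ref{thm:upper} with tolerance $\epsilon\kappa^{-C}$, so that $\|\hat{\mathcal Y}_l-\mathcal Y_l\|\le\epsilon\lambda_{\min}\Hr(\mathcal Y_l)$. For $D:=V-\hat V$, the Cauchy--Schwarz inequality over the lines gives $\|D\|_{\mathcal N}^2=\Re\big(D^*(\hat{\mathcal N}-\mathcal N)\hat V\big)\le\epsilon\|D\|_{\mathcal N}\|\hat V\|_{\mathcal N}$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
\subsection{Number of delays}
Between delays, the response of a model to a short pulse is the free response of a stable filter. Such a response cannot concentrate at the end of a long interval. Sharper inequalities of this Tur\'an type are known~\cite{kos}, but the following one suffices.

\begin{lemma}\label{lem:turan}
Let $q$ have degree $N\ge1$ and roots with non-positive real parts. If $q(\d/\d u)f=0$, then for every $T>0$,
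\[
|f(T)|^2\le\frac{3N^3}T\int_0^T|f|^2 .
\]
\end{lemma}
\begin{proof}
Let $M(t)$ be the Gram matrix on $[0,t]$ of a basis of solutions. Then
\[
k(t):=\frac{\d}{\d t}\log\det M(t)=\sup_{f\ne0}\frac{|f(t)|^2}{\int_0^t|f|^2},
\]
which is non-increasing because the solution space is translation invariant.

Put $h:=T/(N+1)$, and let $\mathsf S$ be the delay by $h$. Every solution is annihilated by $\prod_z(1-e^{zh}\mathsf S)$, where $z$ runs over the roots of $q$. Its $\mathcal L_2$ norm on $[Nh,T]$ is thus at most $2^N-1$ times that on $[0,Nh]$. Hence $M(T)\preceq4^NM(Nh)$. Integrating $k$ over $[Nh,T]$ gives $hk(T)\le N^2\log4$.
\end{proof}

The examples below are analysed by a Schur complement.

\begin{lemma}\label{lem:schur}
Let $X=\begin{bsmallmatrix}x_0&u^\top\\u&X_1\end{bsmallmatrix}$ depend on a parameter, with $x_0$ scalar and $\Hr(X)\succeq0$. Suppose that positive diagonal matrices $S$ satisfy $S^{-1}\to0$ and
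\[
x_0\to\xi,\qquad S^{-1}u\to u_0,\qquad S^{-1}X_1S^{-1}\to D,
\]
with $D$ invertible. Then $(e^{-X})_{11}\to\exp(u_0^\top D^{-1}u_0-\xi)$.
\end{lemma}
\begin{proof}
The vector $y:=(1,-X_1^{-1}u)$ tends to $e_1$, and $Xy=ze_1$ with $z\to\xi-u_0^\top D^{-1}u_0$. So $(X-z\I)y\to0$. Since $\|e^{-\zeta X}\|\le1$ for $\zeta\ge0$,
\[
e^{-z}y-e^{-X}y=\int_0^1e^{-\zeta X}e^{-(1-\zeta)z}(X-z\I)y\d\zeta\to0.\qedhere
\]
\end{proof}

\begin{theorem}[Necessity of the delays]\label{thm:lower}
For each $n$, there are $\epsilon_n,c_n>0$ such that the following hold for all sufficiently large $\kappa$.
\begin{enumerate}
\item For some line satisfying Assumption~\ref{ass:line}, every $\epsilon_n$-accurate model with fewer than $n(n+1)/2$ delays has order at least $\kappa^{c_n}$.
\item For some such line with constant parameters, the same holds for models with fewer than $\lfloor(n+1)^2/4\rfloor$ delays.
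\end{enumerate}
\end{theorem}
\begin{proof}
Both lines have $\Yb=\Zb$, so that $H=e^{-\Zb}$ and $\|H\|_\infty\le1$. Let $\rho\to\infty$, and put $\Delta_j:=\rho^{3^j}$ and $b_i:=n+1-i$. For certain pairs $(i,j)$, we specify a frequency scale $\Omega=\Omega_{ij}$ and compute
\begin{equation}\label{eq:Gij}
G_{ij}(p):=\lim_{\rho\to\infty}e^{\Omega p(1+b_i)}H_{ii}(\Omega p),\qquad p\in\j\R\setminus\{0\}.
\end{equation}
Lemma~\ref{lem:schur} is applied to $X=\Zb(\Omega p)-\Omega p(1+b_i)\I$, with index $i$ placed first. In every case $D$ is diagonal.

\emph{First line.} Take $\kappa=\Delta_n$ and
\[
\Zb(s)=s\I+\sum_{l=1}^n\frac{s\,w_lw_l^\top}{s+\Delta_l},\qquad w_l:=\sqrt{b_l\Delta_l}\,e_l+\sum_{i>l}e_i .
\]
Use the $n(n+1)/2$ pairs with $j\le i$. Set $\Omega_{ij}:=\Delta_j$ for $j<i$, $\Omega_{ii}:=\sqrt{\Delta_i}$, and $S:=\sqrt\Omega\,\I$. Then $\Delta_l/\Omega\to0$ for $l<j$, and $\Omega^2/\Delta_l\to0$ for $l>j$. For $l\ne i$, this gives $D_{ll}=-b_ip$ if $l<j$, and $D_{ll}=(b_l-b_i)p$ if $l>j$.

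If $j<i$, the remaining limits are
\[
\xi=j-1+\tfrac p{p+1},\quad u_0=\tfrac{\sqrt{b_j}\,p}{p+1}e_j,\quad D_{jj}=\tfrac{b_jp}{p+1}-b_ip .
\]
With $\alpha:=b_j/b_i-1>0$, they yield
\begin{equation}\label{eq:prec}
G_{ij}(p)=e^{-j}\exp\frac{\alpha}{\alpha-p}.
\end{equation}
If $j=i$, then $\xi=i-1-b_ip^2$ and $u_0=0$, so $G_{ii}(p)=e^{1-i}e^{b_ip^2}$.

\emph{Second line.} Let $k:=\lfloor(n-1)/2\rfloor$ and $\kappa=\Delta_{k+2}$. Take
\[
\Lb=\I+\sum_{i>k}b_ie_ie_i^\top,\qquad \Rb=\sum_{l\le k}w_lw_l^\top,
\]
where now $w_l:=\sqrt{\Delta_l}\,e_l+\sum_{i>k}e_i$. Use the pairs with $i>k$ and $j\le k+1$, of which there are $(n-k)(k+1)=\lfloor(n+1)^2/4\rfloor$. Set $\Omega_{ij}:=\Delta_j$. Let $S_{ll}^2$ be $\max\{\Omega,\Delta_l\}$ for $l\le k$, and $\Omega$ otherwise.

Then $\xi=k$ and $u_0=\sum_{l=j}^ke_l$. For $l\le k$, the entry $D_{ll}$ is $-b_ip$, $1-b_ip$ or $1$, according as $l<j$, $l=j$ or $l>j$. For $l>k$, it is $(b_l-b_i)p$. So \eqref{eq:prec} holds with $\alpha=1/b_i$ when $j\le k$, and $G_{i,k+1}=e^{-k}$.

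\emph{Each pair requires its own delay.} Both lines satisfy Assumption~\ref{ass:line} for large $\rho$. Let $y_{ij}(u)$ be the response of the Fourier multiplier $G_{ij}$ to the unit pulse on $[0,1]$. The function $\alpha/(\alpha-p)$ has the kernel $\alpha e^{\alpha u}$ on $u<0$. Expanding the exponential in \eqref{eq:prec} therefore shows that $y_{ij}>0$ on $u<0$. The same holds for the Gaussian $G_{ii}$. Set $a:=-1$ in these cases, and $a:=1$ when $G_{ij}$ is constant. Choose $\epsilon_n\in(0,1)$ so that every $y_{ij}$ has $\mathcal L_2$ norm at least $3\epsilon_n$ on $(a-1,a)$.

For either line and large $\rho$, the windows
\[
\big(1+b_i-\rho/\Omega_{ij},\ \ 1+b_i+a/\Omega_{ij}\big)
\]
are pairwise disjoint, because $\Omega_{ij}\ge\rho^{3/2}$ and $\Omega_{i,j+1}\ge\rho\,\Omega_{ij}$. An $\epsilon_n$-accurate model with too few delays thus has no delay in one of them. Fix that pair $(i,j)$.

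Let $\hat y$ be the pulse response of $e^{\Omega p(1+b_i)}\hat H_{ii}(\Omega p)$. Its $\mathcal L_2$ norm is at most $2$. The rescaled bands exhaust $\j\R\setminus\{0\}$, and the model error is at most $3$ outside them. By \eqref{eq:Gij}, Plancherel's theorem and dominated convergence, $\|\hat y-y_{ij}\|_{\mathcal L_2}\le\epsilon_n+o(1)$, uniformly over models. So $\hat y$ has norm at least $\epsilon_n$ on $(a-1,a)$.

As the window contains no delay, $q(\Omega\d/\d u)\hat y=0$ on $(1-\rho,a)$. Lemma~\ref{lem:turan} gives $|\hat y|^2\le12N^3/(\rho-3)$ on $(a-1,a)$. Hence $N^3\ge\epsilon_n^2(\rho-3)/12$, and $\kappa$ is a fixed power of $\rho$.
\end{proof}

\begin{remark}[One delay per mode]
The first threshold exceeds $n$ for $n\ge2$, and the second does for $n\ge3$. For three-phase lines, six delays are necessary and sufficient for polylogarithmic order under Assumption~\ref{ass:line}. At least four are necessary with constant parameters.
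\end{remark}

\subsection{Order}
\begin{proposition}\label{prop:order}
For $n=1$, large $\kappa$ and $\epsilon=\kappa^{-1/2}$, some constant-parameter line satisfying Assumption~\ref{ass:line} has no $\epsilon$-accurate model of order below $C^{-1}\log^2\kappa$, whatever its delays.
\end{proposition}
\begin{proof}
Take $\Zb=1+s/\kappa$ and $\Yb=s$, so $Y_c=\sqrt{s/(1+s/\kappa)}$. For $1\le|\omega|\le\sqrt\kappa$,
\[
\Im\big(\hat Y_c(\j\omega)/\hat Y_c(-\j\omega)\big)=\sgn\omega+O(\kappa^{-1/2}).
\]
The left side is a real rational function of $\omega$ of degree at most $4N$. By Zolotarev's theorem~\cite[Chapter 9]{akhiezer}, a real rational function of degree $N'$ approximates $\sgn\omega$ on $1\le|\omega|\le b$, for $b\ge2$, with error at least $C^{-1}\exp(-CN'/\log b)$. Set $b=\sqrt\kappa$.
\end{proof}

\section{Conclusion}\label{sec:concl}
Every uniform line with constant or relaxation-type parameters has a strictly passive delay-rational model that is accurate on a prescribed band, and whose order grows only as the squared logarithm of the dynamic range and the reciprocal tolerance. Among the models of Definition~\ref{def:model}, this requires exactly $n(n+1)/2$ delays in the worst case. The construction assigns one delay to each wavefront and one to each possible precursor. For lines with strictly positive losses, the same models remain accurate in every network with passive loads and faults.

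These are existence and worst-case results. The constants are far too large for design use, and the size of the numerator coefficients is not controlled. The lines in Theorem~\ref{thm:lower} have widely separated time scales, so the theorem does not say that conventional fits fail on typical cables. The best dependence of the order on $n$ remains open. So does the exact threshold for constant parameters, which lies between $\lfloor(n+1)^2/4\rfloor$ and $n(n+1)/2$.

\end{document}
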